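\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}.}

\title{Natural exponential families with constant interquantile range or constant quantile ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(P_t)$ be a natural exponential family on the real line and let $q_\gamma(t)$ be the $\gamma$-quantile of $P_t$. Piccioni, Ko\l odziejek and Letac proved that the identity $q_\alpha(t)=t+b$, for all real $t$, holds only in Gaussian families, and they gave a scale analogue for gamma families. We show that these results do not extend to two quantiles which follow an unspecified location or scale parameter. Fix $0<\alpha<\beta<1$ and $\ell>0$. There are families with $q_\beta(t)-q_\alpha(t)=\ell$ for all real $t$ in which the conditional law of $P_0$ between an $\alpha$-quantile and a $\beta$-quantile is \emph{any} prescribed probability on $(0,\ell]$. The same freedom holds, on the natural parameter space, for a constant ratio $q_\beta/q_\alpha>1$, and for every relation $q_\beta=T(q_\alpha)$ where $T$ is an increasing homeomorphism of an open interval with $T(y)>y$. For all levels there are non-Gaussian and non-gamma examples with positive $C^\infty$ densities. For $\beta=1-\alpha$ and a dense set of $\alpha<1/2$, there are non-Gaussian log-concave families with constant interquantile range.

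\vspace{2mm}\noindent
\textsc{Keywords:} Characterization of normal and gamma laws, natural exponential families, interquartile range, fixed points, bifurcation.

\vspace{2mm}\noindent
\textsc{MSC2020 classification:} 62E10, 60E05, 47J15.
\end{abstract}

\section{Introduction}

Consider a probability $P_0$ on the real line, not a point mass, and set
$$
M(t)=\int_{\R}e^{ty}P_0(dy),\qquad \Theta=\{t\in\R: M(t)<\infty\}.
$$
The natural exponential family generated by $P_0$ consists of the laws
\begin{equation}\label{NEF}
P_t(dy)=\frac{e^{ty}}{M(t)}P_0(dy),\qquad t\in\Theta,
\end{equation}
and it is called regular when $\Theta$ is open. For $0<\gamma<1$, a $\gamma$-quantile of $P_t$ is a number $y$ with $P_t((-\infty,y))\le\gamma\le P_t((-\infty,y])$. We write $q_\gamma(t)$ for the smallest one. For instance, $P_0=N(0,1)$ gives $q_\gamma(t)=t+\Phi^{-1}(\gamma)$, where $\Phi$ is the standard normal distribution function. Here all the quantile curves are parallel.

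This example has two known converses. By Ferguson (1962), a natural exponential family which is a location family is Gaussian. The hypothesis involves all the levels $\gamma$, but the location parameter may be any function of $t$. On the other hand Piccioni, Ko\l odziejek and Letac (2020), extending a theorem of Letac, Mattner and Piccioni (2018) on medians, proved that the family is Gaussian as soon as $t+b$ is an $\alpha$-quantile of $P_t$ for all real $t$. Their hypothesis involves one level, but the location parameter has to be $t$ itself.

Is there a theorem with both advantages? If the location parameter is not specified, a single level gives no condition, so the first case to examine is that of two levels $\alpha<\beta$. If $q_\beta(t)-q_\alpha(t)$ does not depend on $t$, is the family Gaussian? In particular, does a constant interquartile range play the same role as a constant variance?

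Discrete normal laws (see Kemp (1997)) provide an easy exception, even for the three quartiles together.

\head{Proposition 1} For a suitable $a>0$, the family generated by the law $P_0$ on $\Z+\frac12$ with weights proportional to $e^{-ay^2/2}$ satisfies $q_{1/4}(t)+1=q_{1/2}(t)=q_{3/4}(t)-1$ for all real $t$.

\head{Proof of Proposition 1} By continuity we can choose $a$ so that $P_0(\{\pm\frac12\})=\frac12$. Let $F_t$ be the distribution function of $P_t$ and $\gamma_k=F_0(k)$. For $k=-1,0,1$ these levels are $\frac14,\frac12,\frac34$. The law $P_{t+a}$ is $P_t$ shifted by one, so it suffices to consider $0<t\le a$. Then $F_t(k)<\gamma_k=F_a(k+1)\le F_t(k+1)$, whence $q_{\gamma_k}(t)=k+\frac12$. $\square$

\medskip
One might hope that such exceptions are an effect of the lattice. Our first result shows that two parallel quantiles impose no restriction at all on the part of $P_0$ which lies between them. From now on $0<\alpha<\beta<1$ are arbitrary, unless otherwise stated.

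\head{Theorem 1} Let $\ell>0$ and let $\rho$ be any probability on $(0,\ell]$. There is a probability $P_0$ with $\Theta=\R$, which gives mass $\alpha$ to $(-\infty,0]$, coincides with $(\beta-\alpha)\rho$ on $(0,\ell]$, and satisfies
$$
q_\beta(t)-q_\alpha(t)=\ell,\qquad t\in\R .
$$

For example, the middle half of $P_0$ can be uniform, or bimodal, or a Cantor law, while all the members of the family have the same interquartile range.

The second result concerns scale. A measure $Q$ on $[0,\infty)$ whose Laplace transform $L(t)$ is finite for $t>0$ generates the laws $Q_{-t}(dy)=e^{-ty}Q(dy)/L(t)$. Piccioni \textit{et al.} (2020) showed that these are gamma laws if, for some $a>0$, the number $a/t$ is always an $\alpha$-quantile of $Q_{-t}$. With an unspecified scale parameter, the corresponding hypothesis is that two quantiles have a constant ratio.

\head{Theorem 2} Let $\lambda>1$ and let $\rho$ be any probability on $(1,\lambda]$. There is a measure $Q$ on $(0,\infty)$, with $L(t)<\infty$ exactly for $t>0$, such that for every $t>0$ the smallest $\beta$-quantile of $Q_{-t}$ is $\lambda$ times its smallest $\alpha$-quantile, and such that one of the laws $Q_{-t}$ gives mass $\alpha$ to $(0,1]$ and coincides with $(\beta-\alpha)\rho$ on $(1,\lambda]$.

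\medskip
Both statements come from a construction which works for a general relation between the two quantiles.

\head{Theorem 3} Let $T$ be an increasing homeomorphism of an open interval $I$ onto itself, with $T(y)>y$ for all $y\in I$. Let $c\in I$ and let $\rho$ be a probability on $(c,T(c)]$.
\begin{itemize}
\item[1)] There is a probability $P_0$ on $I$, generating a regular family, such that
\begin{equation}\label{centre}
P_0((-\infty,c])=\alpha,\qquad P_0=(\beta-\alpha)\rho\ \text{ on }(c,T(c]],
\end{equation}
\begin{equation}\label{relation}
q_\beta(t)=T(q_\alpha(t)),\qquad t\in\Theta .
\end{equation}
In fact $T$ maps the set of all $\alpha$-quantiles of $P_t$ onto the set of all its $\beta$-quantiles.
\item[2)] Suppose that $T$ is a $C^\infty$ diffeomorphism and that $\rho$ is absolutely continuous, and let $\varepsilon>0$. After replacing $\rho$ by a suitable probability within total variation distance $\varepsilon$, one can choose $P_0$ with a strictly positive $C^\infty$ density on $I$. This applies to Theorems 1 and 2 as well.
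\end{itemize}

Some comments are in order. Normal and gamma densities are unimodal, so part 2), with $\rho$ uniform on two separated intervals, produces smooth families of neither type. Hence a characterization of the normal laws by constant differences of quantiles, or of the gamma laws by constant ratios, needs \emph{at least three levels}. This is so however the levels are chosen, and even among positive $C^\infty$ densities. We do not know whether three levels suffice for continuous laws, nor whether $P_0$ in part 1) is unique.

The interval on which $P_0$ is arbitrary cannot be lengthened. Indeed, in a regular family $t\mapsto P_t((-\infty,y])$ takes every value in $(0,1)$, unless it is identically $0$ or $1$. So the support of $P_0$ is the closure of the range of $q_\gamma$, for each $\gamma$. By \eqref{relation} the support in $I$ is invariant under $T$, and this restricts $P_0$ on any longer interval.

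The map $T$ can be seen as a quantile counterpart of the variance function. A variance function is real analytic and determines its family (Morris (1982), Letac and Mora (1990)). By Theorem 3, every $T$ as above occurs, and none determines the family.

Our last result shows that, at least for many levels, the characterization cannot be restored by assuming log-concavity or closeness to the normal law.

\head{Theorem 4} Let $0<\varepsilon<1$. There is a dense set of levels $\alpha\in(0,\frac12)$ for which the following holds. There is a non-constant periodic $C^2$ function $g$, with $|g|+|g'|+|g''|\le\varepsilon$, such that the log-concave law $P_0(dy)\propto e^{-y^2/2+g(y)}dy$ generates a family in which $q_{1-\alpha}(t)-q_\alpha(t)$ is constant and
$$
|q_\alpha(t)-t-\Phi^{-1}(\alpha)|\le\varepsilon,\qquad t\in\R .
$$

We have not found equation \eqref{relation} in the literature. The closest work prescribes one quantile as a function of the parameter, which is a linear condition on $P_0$. Piccioni \textit{et al.} (2020) reduce it to a convolution equation solved by Deny (1960). Barnes, Dytso, Liu and Poor (2024) obtain the median case in terms of posterior laws under Gaussian noise, and Barnes and Dytso (2025) study its stability. The former paper also shows that periodic perturbations of a Gaussian prior can preserve the linearity of $L^p$ estimators when $p>2$. For Poisson noise, Barnes, Dytso and Poor (2025) construct priors with prescribed posterior medians, at integer observations, by solving finite systems and passing to the limit, a plan that we also follow. In \eqref{relation} the quantile curves are themselves unknown, and the condition is nonlinear. A different nonlinear condition, equality of mean and median, was proposed by Letac \textit{et al.} (2018); see also Bar-Lev and Hoessly (2026).

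The next section contains the proofs. For Theorem 3 we solve a problem with finitely many atoms by Brouwer's theorem, using the projection device familiar from variational inequalities (Hartman and Stampacchia (1966)). The monotone likelihood ratio supplies bounds which do not depend on the number of atoms. For Theorem 4 we avoid small divisors by taking the period commensurable with the interquantile range, as is done for nonlinear wave equations (Rabinowitz (1967)). We then use the following consequence of Theorem 1.7 of Crandall and Rabinowitz (1971).

\head{Proposition 2} Let $\mathcal X,\mathcal Y$ be real Banach spaces. Let $\mathcal E$ be a $C^2$ map from a neighbourhood of $(0,b_0)$ in $\mathcal X\times\R$ into $\mathcal Y$, with $\mathcal E(0,b)=0$, and put $\mathcal L_b=\partial_u\mathcal E(0,b)$. Suppose that the kernel of $\mathcal L_{b_0}$ is spanned by one vector $u_0\ne0$, that its range is closed of codimension one, and that $\partial_b\mathcal L_bu_0|_{b=b_0}$ is not in this range. Then $\mathcal E(u,b)=0$ has solutions with $u\neq0$ arbitrarily close to $(0,b_0)$.

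\section{Proofs}

Throughout this section
$$
K=\frac{\beta(1-\alpha)}{\alpha(1-\beta)}>1,\qquad r=\max\Big(\frac\alpha\beta,\frac{1-\beta}{1-\alpha}\Big)<1 .
$$
Let $\mu$ be a probability on a finite set of integers, with weights $m_j$, and let $(x_j)$ be a nondecreasing sequence. Denote by $\mu_t$ the probability with weights proportional to $e^{tx_j}m_j$, and by $F_t$ its distribution function. If $t\le t'$, $i<j$, $A\subset(-\infty,i]$ and $B\subset[j,\infty)$, a term by term comparison gives
\begin{equation}\label{mlr}
\mu_t(A)\mu_{t'}(B)\ge e^{(t'-t)(x_j-x_i)}\mu_{t'}(A)\mu_t(B)\ge \mu_{t'}(A)\mu_t(B).
\end{equation}
In particular $F_t(i)$ is nonincreasing in $t$. It is strictly decreasing if $0<F_0(i)<1$ and $(x_j)$ is not constant on the support of $\mu$. Taking for $A$ and $B$ the whole half-lines, we also get, for $t\le t'$ and $i<j$,
\begin{equation}\label{gap}
F_t(j-1)\le\beta\ \text{ and }\ F_{t'}(i)\ge\alpha
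\quad\Longrightarrow\quad (t'-t)(x_j-x_i)\le\log K .
\end{equation}

\head{Lemma 1} Let $1\le N\le n$ and $J=\{-n,\dots,n+N+1\}$. Let $(x_j)_{j\in J}$ be nondecreasing, with $x_j<x_{j+N}$ whenever both indices are in $J$, and let $(\chi_j)_{j\in J}$ be non-negative. There are a probability $\mu$ on $J$ and numbers $t_{-n}\le\dots\le t_n$, with $t_0=0$, such that
\begin{equation}\label{finite}
F_{t_i}(i)=\alpha,\qquad F_{t_i}(i+N)=\beta,\qquad -n\le i\le n,
\end{equation}
and such that the numbers
$$
S_j=\chi_{j-N}m_{j-N}+m_j+\chi_{j+N}m_{j+N},\qquad 1\le j\le N,
$$
are all equal. Moreover
\begin{equation}\label{ratio}
K^{-1}m_i\le e^{t_i(x_{i+N}-x_i)}m_{i+N}\le Km_i,\qquad -n<i\le n,
\end{equation}
and, for integers $k\ge0$ with $|i|+kN\le n$,
\begin{equation}\label{tails}
F_{t_i}(i-kN)\le r^k,\qquad 1-F_{t_i}(i+kN)\le r^k .
\end{equation}

\head{Proof of Lemma 1} Put $d=\min_j(x_{j+N}-x_j)>0$ and fix $C_0>n(\log K)/d$. The unknowns are a point $(m_1,\dots,m_N)$ of the simplex $\Delta$ of non-negative vectors with sum $\beta-\alpha$, and the numbers
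$$
h_i,h_{-i}\in[0,1],\qquad t_i\in[0,C_0],\qquad t_{-i}\in[-C_0,0],\qquad 1\le i\le n.
$$
They range over a compact convex set $\mathcal C$. Put $t_0=0$ and $h_{\pm(n+1)}=1$, and define the other weights, for $1\le i\le n+1$, by
$$
m_{N+i}=(1-\beta)h_i\prod_{0<k<i}(1-h_k),\qquad
m_{1-i}=\alpha h_{-i}\prod_{0<k<i}(1-h_{-k}).
$$
Each point of $\mathcal C$ thus gives a probability $\mu$ which satisfies \eqref{finite} for $i=0$. Since $x_0<x_{N+1}$, the sequence $(x_j)$ is not constant on its support. Consider the continuous map
$$
\begin{array}{lll}
t_i\mapsto t_i+F_{t_i}(i)-\alpha, & h_i\mapsto h_i+\beta-F_{t_i}(i+N) & (1\le i\le n),\\[1mm]
t_i\mapsto t_i+F_{t_i}(i+N)-\beta, & h_i\mapsto h_i+F_{t_i}(i)-\alpha & (-n\le i\le-1),\\[1mm]
m_j\mapsto m_j-S_j & & (1\le j\le N),
\end{array}
$$
followed by the Euclidean projection onto $\mathcal C$. By Brouwer's theorem it has a fixed point. At this point, a variable $t_i$ or $h_i$ with a positive increment is at the upper end of its interval, and one with a negative increment is at the lower end.

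We prove by induction on $i=0,\dots,n$ that \eqref{finite} holds and that $t_0\le\dots\le t_i\le i(\log K)/d$. Assume this for $i-1$. If $t_i<t_{i-1}$, then $t_i<C_0$, so $0<F_{t_i}(i)\le\alpha$. Strict monotonicity gives $F_{t_{i-1}}(i)<\alpha=F_{t_{i-1}}(i-1)$, which is impossible. Thus $t_i\ge t_{i-1}$.

The inequality $F_{t_i}(i)<\alpha$ would force $t_i=0$, whereas $F_0(i)\ge\alpha$. So $F_{t_i}(i)\ge\alpha$. Since $F_{t_{i-1}}(i+N-1)=\beta$, we can apply \eqref{gap} with $j=i+N$, and get $t_i-t_{i-1}\le(\log K)/d$. Consequently $t_i<C_0$, and $F_{t_i}(i)=\alpha$.

If $F_{t_i}(i+N)<\beta$, then $h_i=1$, so there is no mass beyond $i+N$ and $F_{t_i}(i+N)=1$. If $F_{t_i}(i+N)>\beta$, then $h_i=0$, so $m_{i+N}=0$ and
$$
F_{t_i}(i+N)=F_{t_i}(i+N-1)\le F_{t_{i-1}}(i+N-1)=\beta .
$$
Both cases are contradictory, and the induction is complete. Negative indices are covered by the reflection $j\mapsto N+1-j$, $x\mapsto-x$, $t\mapsto-t$, $(\alpha,\beta)\mapsto(1-\beta,1-\alpha)$. It changes $i$ into $-i$ in \eqref{finite} and exchanges the first two lines of the map.

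For \eqref{ratio}, put $a=\mu_{t_i}(\{i\})$ and $b=\mu_{t_i}(\{i+N\})$. The blocks $(-\infty,i)$, $[i,i+N)$, $[i+N,\infty)$ have masses $\alpha$, $\beta-\alpha$, $1-\beta$ under $\mu_{t_{i-1}}$. Under $\mu_{t_i}$ their masses are $\alpha-a$, $\beta-\alpha+a-b$, $1-\beta+b$. Inequality \eqref{mlr} for the first two blocks reduces to $\alpha b\le\beta a$, and for the last two to $(1-\beta)a\le(1-\alpha)b$. Hence $K^{-1}a\le b\le Ka$, which is \eqref{ratio}.

In the same way, comparing $t_i$ with $t_j$ in \eqref{mlr} and using \eqref{finite} at $j$, we find
\begin{align*}
F_{t_i}(j)&\le\frac{\alpha}{\beta}\,F_{t_i}(j+N) &&(-n\le j\le i),\\
1-F_{t_i}(j+N)&\le\frac{1-\beta}{1-\alpha}\,(1-F_{t_i}(j)) &&(i\le j\le n).
\end{align*}
Iteration gives \eqref{tails}.

It remains to use the fixed point condition on $\Delta$. It says that $\sum_jS_j(m_j'-m_j)\ge0$ for all $m'\in\Delta$. Therefore $S_j=\min_kS_k$ whenever $m_j>0$, and in particular this minimum is positive. If some $m_j$ with $1\le j\le N$ vanished, \eqref{ratio} would give $m_{j-N}=m_{j+N}=0$ and $S_j=0$. So all these $m_j$ are positive, and all the $S_j$ are equal. $\square$

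\medskip
Now let $I,T,c$ be as in Theorem 3. As $T$ has no fixed point, the intervals $I_k=[T^k(c),T^{k+1}(c)]$, $k\in\Z$, cover $I$. We put $\delta_k=\frac12\min_{y\in I_k}(T(y)-y)>0$. We pass to the limit in a coordinate $s$ in which $T$ is the unit translation. The weight $\chi$ below is needed only for the smooth examples.

\head{Lemma 2} Let $x:\R\to I$ be nondecreasing, with $x(s+1)=T(x(s))$ and $x((0,1])\subset(c,T(c)]$. Let $\chi:\R\to[0,1]$ have finitely many discontinuities, be equal to $1$ on $(0,1]$, and vanish outside $(-1,2]$. Then there is a probability density $w$ on $\R$, with $\log w$ locally bounded, such that
\begin{equation}\label{gauge}
\sum_{k\in\Z}\chi(s+k)w(s+k)=\kappa\quad\text{a.e.}
\end{equation}
for some constant $\kappa$, and such that the laws $W_t(ds)\propto e^{tx(s)}w(s)ds$ have the following properties. Their natural parameter space $\Theta$ is open, and there is an increasing homeomorphism $\theta:\R\to\Theta$, with $\theta(0)=0$, such that for all real $s$
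\begin{equation}\label{cont}
W_{\theta(s)}((-\infty,s])=\alpha,\qquad W_{\theta(s)}((-\infty,s+1])=\beta .
\end{equation}
Furthermore
\begin{align}
W_{\theta(s)}((s-k,s+k])&\ge1-2r^k, && k=1,2,\dots,\label{conttails}\\
\theta(k+1)-\theta(k)&\le\lceil|I_k|/\delta_k\rceil\,(\log K)/\delta_k, && k\in\Z.\label{increment}
\end{align}

\head{Proof of Lemma 2} For each $N$ apply Lemma 1 with $n=N^2$, $x_j=x(j/N)$ and $\chi_j=\chi(j/N)$. For $|s|\le N$ put
$$
s_N=\lceil Ns\rceil/N,\qquad w^N(s)=Nm_{\lceil Ns\rceil},\qquad \theta^N(s)=t_{\lceil Ns\rceil}.
$$

We begin with bounds independent of $N$. Fix $k$, take $N>|k|$, and partition $I_k$ into $\lceil|I_k|/\delta_k\rceil$ intervals of length at most $\delta_k$. The points $x_j$ with $kN<j\le(k+1)N$ belong to $I_k$. Those in one interval of the partition, if any, form a run $x_{i+1},\dots,x_j$, and
$$
x_{i+1+N}-x_j=T(x_{i+1})-x_j\ge\delta_k .
$$
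In particular $j<i+1+N$. Since $F_{t_i}(i+N)=\beta$ and $F_{t_j}(j)=\alpha$, \eqref{gap} gives $t_j-t_i\le(\log K)/\delta_k$. Summing over the runs proves \eqref{increment} for $\theta^N$. So the nondecreasing functions $\theta^N$ are bounded on bounded sets, uniformly in $N$.

By \eqref{ratio}, the ratio $w^N(s+1)/w^N(s)$ is then bounded away from $0$ and $\infty$ on bounded sets, uniformly for large $N$. The common value $S$ of the $S_j$ therefore satisfies $m_j\le S\le Cm_j$ for $1\le j\le N$, with $C$ independent of $N$. Summing over $j$ gives $\beta-\alpha\le NS\le C(\beta-\alpha)$. Hence $\log w^N$ is uniformly bounded on $(0,1]$, and then on every bounded set.

Along a subsequence, $NS$ converges to some $\kappa$, the functions $\theta^N$ converge pointwise to a nondecreasing $\theta$ (Helly's theorem), and $w^N$ converges weak-$*$ in $L^\infty$ of every bounded interval to some $w$. Clearly $\log w$ is locally bounded, $\theta(0)=0$, and \eqref{increment} holds. Since $\chi(s_N)\to\chi(s)$ boundedly almost everywhere, \eqref{gauge} holds too.

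Fix $s$, put $i=\lceil Ns\rceil$, and let $Z_N=\sum_je^{t_ix_j}m_j$. For real $a<b$,
$$
Z_N\,\mu_{t_i}((Na_N,Nb_N])=\int_{a_N}^{b_N}e^{\theta^N(s)x(u_N)}w^N(u)\,du
\longrightarrow\int_a^be^{\theta(s)x(u)}w(u)\,du,
$$
because the exponential factor converges almost everywhere and is locally uniformly bounded. The choice $(a,b)=(s,s+1)$ and \eqref{finite} show that $Z_N$ has a limit $Z\in(0,\infty)$. Next choose $(s-k,s)$ and $(s+1,s+k)$, use \eqref{finite} and \eqref{tails}, and let $k\to\infty$. We find that the integrals of $e^{\theta(s)x}w$ over $(-\infty,s]$, $(s,s+1]$ and $(s+1,\infty)$ are $\alpha Z$, $(\beta-\alpha)Z$ and $(1-\beta)Z$. This proves $\theta(s)\in\Theta$ and \eqref{cont}, and \eqref{conttails} follows from \eqref{tails}. For $s=0$ we have $Z=1$, so $w$ is a probability density.

Finally, $G(s,t)=W_t((-\infty,s])$ is continuous and strictly increasing in $s$. It is strictly decreasing in $t\in\Theta$, because $x$ is nondecreasing and not constant. Each $t\in\Theta$ therefore satisfies $G(s,t)=\alpha$ for exactly one $s$, and by \eqref{cont} this equation is equivalent to $t=\theta(s)$. So $\theta$ is an increasing bijection of $\R$ onto the interval $\Theta$. It follows that $\Theta$ is open and that $\theta$ is a homeomorphism. $\square$

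\head{Proof of Theorem 3} For any $x$ and $\chi$ as in Lemma 2, let $P_0$ be the image of $W_0$ under $x$. It has the same open parameter space $\Theta$, and $P_t$ is the image of $W_t$. Since $G(\cdot,t)$ is continuous and strictly increasing, the set of $\gamma$-quantiles of $P_t$ is $[x(s-),x(s+)]$, where $G(s,t)=\gamma$. By \eqref{cont} and the relation $x(s+1)=T(x(s))$, the map $T$ sends the set of $\alpha$-quantiles onto the set of $\beta$-quantiles. This gives \eqref{relation}. Also $x(s)\le c$ for $s\le0$, and $x(s)>T(c)$ for $s>1$. Hence $P_0((-\infty,c])=\alpha$, and the restriction of $P_0$ to $(c,T(c]]$ is the image of $w(s)1_{(0,1]}(s)ds$, a measure of mass $\beta-\alpha$.

For part 1), let $x(s)=\min\{y:\rho((c,y])\ge s\}$ for $0<s\le1$, extend $x$ by $x(s+1)=T(x(s))$, and take $\chi=1_{(0,1]}$. Then \eqref{gauge} says that $w$ is constant on $(0,1]$, and \eqref{centre} follows.

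For part 2), choose a $C^\infty$ probability density $f$ with compact support in $I$, positive on $I_0$, such that $f(y)dy$ is within distance $\varepsilon/2$ of $\rho$. Let $\nu$ be the sum of the images of $f(y)dy$ under all the $T^k$, $k\in\Z$. The sum is locally finite, so $\nu$ is a $T$-invariant measure with a positive $C^\infty$ density. Its restriction $\rho_1$ to $(c,T(c)]$ is the image of $f(y)dy$ under the map which sends each point to the representative of its orbit in $(c,T(c]]$. This map fixes $\rho$, so $\rho_1$ is a probability within distance $\varepsilon/2$ of $\rho$. Let $x$ be the inverse of $y\mapsto\int_c^yd\nu$. It is a $C^\infty$ diffeomorphism of $\R$ onto $I$, it satisfies the assumptions of Lemma 2, and it carries the uniform law on $(0,1]$ to $\rho_1$.

Fix $0<\eta<\min(\varepsilon,1)/4$. Take $\chi$ of class $C^\infty$, equal to $1$ on $[0,1]$ and to $0$ outside $(-\eta,1+\eta)$. By \eqref{gauge}, almost everywhere on $[0,1]$ we have $w\le\kappa$, with equality on $[\eta,1-\eta]$. Thus $\kappa\ge\beta-\alpha$, and the probability density $w/(\beta-\alpha)$ on $(0,1]$ is at least $1$ on $[\eta,1-\eta]$. Its distance from the uniform law is therefore at most $2\eta$. So \eqref{centre} holds with a probability within distance $\varepsilon$ of $\rho$.

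It remains to show that $w$ is smooth. The function $D=-\partial_tG$ is the covariance of $x$ and $1_{(s,\infty)}$ under $W_t$, and it is positive and continuous. For $e\in\{0,1\}$ and $s'\downarrow s$, \eqref{cont} and the mean value theorem give
\begin{align*}
W_{\theta(s)}((s+e,s'+e])&=G(s'+e,\theta(s))-G(s'+e,\theta(s'))\\
&=(\theta(s')-\theta(s))\,\big(D(s+e,\theta(s))+o(1)\big).
\end{align*}
Divide the case $e=1$ by the case $e=0$. By Lebesgue's differentiation theorem, for almost all $s$,
$$
w(s+1)=R(s)w(s),\qquad R(s)=e^{-\theta(s)(x(s+1)-x(s))}\,\frac{D(s+1,\theta(s))}{D(s,\theta(s))}.
$$
Thus $w(s+k)=R_k(s)w(s)$, where $R_k$ is a finite product of translates of $R$ or of $1/R$. Now \eqref{gauge} becomes
\begin{equation}\label{boot}
w(s)=\kappa\Big/\sum_{k\in\Z}\chi(s+k)R_k(s)\quad\text{a.e.}
\end{equation}
The sum is locally finite, positive and continuous, so $w$ has a positive continuous version. If $w$ is of class $C^m$, then $G$ and $D$ are of class $C^{m+1}$ on $\R\times\Theta$. So is $\theta$, by the implicit function theorem. Hence $R$ is $C^{m+1}$, and by \eqref{boot} so is $w$. Therefore $w$ is $C^\infty$. The density of $P_0$ at $x(s)$ is $w(s)/x'(s)$, which is positive and smooth. The last sentence of part 2) is justified by the next proof, which applies to both constructions. $\square$

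\head{Proof of Theorems 1 and 2} Only the parameter spaces have to be identified. For Theorem 1 take $I=\R$, $c=0$ and $T(y)=y+\ell$. If $t=\theta(s)$, then \eqref{conttails} gives
$$
P_t(\{y:|y-x(s)|>k\ell\})\le2r^k,\qquad k\ge1 .
$$
So $t+u\in\Theta$ whenever $|u|<\ell^{-1}\log(1/r)$. This radius is the same for all $t\in\Theta$, hence $\Theta=\R$.

For Theorem 2 take $I=(0,\infty)$, $c=1$ and $T(y)=\lambda y$. Here $|I_k|=2\delta_k=(\lambda-1)\lambda^k$, so the bounds \eqref{increment} are summable over $k\ge0$. As $\Theta$ is open and contains $(-\infty,0]$, we get $\Theta=(-\infty,t^*)$ with $0<t^*<\infty$. Put $Q(dy)=e^{t^*y}P_0(dy)$. Then $L(t)=M(t^*-t)$ is finite exactly for $t>0$, and $Q_{-t}=P_{t^*-t}$. $\square$

\head{Proof of Theorem 4} Fix $0<b_1<b_2$. We shall find an example with $\Phi(-b_2)<\alpha<\Phi(-b_1)$.

We first choose the frequency. For $\zeta,b>0$ define
$$
\Lambda(\zeta,b)=\zeta\int_0^1\big(\cos\zeta v-e^{-\zeta^2/(2b^2)}\big)e^{b^2(1-v^2)/2}\,dv .
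$$
Integration by parts gives, as $\zeta\to\infty$ and uniformly for $b\in[b_1,b_2]$,
\begin{equation}\label{asym}
\Lambda=\sin\zeta-\frac{b^2\cos\zeta}{\zeta}+O(\zeta^{-2}),\qquad
\partial_b\Lambda=-\frac{2b\cos\zeta}{\zeta}+O(\zeta^{-2}).
\end{equation}
In particular $\partial_b\Lambda\ne0$ at every zero of $\Lambda$ with $b\in[b_1,b_2]$ and $\zeta$ large enough. Take $b_1^2<\sigma<b_2^2$ and $\zeta=2\pi j+\sigma/(2\pi j)$, with $j$ a large integer. Then $\Lambda=(\sigma-b^2)/(2\pi j)+O(j^{-2})$ has opposite signs at $b_1$ and $b_2$. This remains true at a nearby $z\in\pi\mathbb Q$, so $\Lambda(z,b_0)=0$ for some $b_0\in(b_1,b_2)$.

Since $\sin nz$ takes finitely many values, \eqref{asym} shows that for large integers $n$
\begin{equation}\label{divisors}
|\Lambda(nz,b_0)|\asymp n^{-1}\ \text{ if }nz\in\pi\Z,\qquad |\Lambda(nz,b_0)|\asymp1\ \text{ otherwise},
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. Replace $z$ by the largest of its multiples at which $\Lambda(\cdot,b_0)$ vanishes. Then $\Lambda(z,b_0)=0$, $\partial_b\Lambda(z,b_0)\ne0$, and \eqref{divisors} holds for all $n\ge2$.

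Next we write the quantile condition as an equation between periodic functions. Let $H^3$ and $H^4$ be the Sobolev spaces of $2\pi$-periodic functions. They are Banach algebras, and $H^3$ embeds in $C^2$. For $u\in H^3$ and $b$ near $b_0$, consider the family with densities proportional to
\begin{equation}\label{perturbed}
\exp\big(ty-b^2y^2/2+u(zy)\big).
\end{equation}
We want its two quantiles to be at distance $2$. Call their midpoint $\xi/z$, and write $t=b^2\xi/z+\tau$. The variable $v=y-\xi/z$ then has density proportional to $\exp(\tau v-b^2v^2/2+u(\xi+zv))$. For $\tau\in H^4$, $k\in\{0,1\}$, and $E$ one of the sets $E_-=(-\infty,-1]$, $E_+=[1,\infty)$, $\R$, put
$$
A^k_E(\xi)=\int_Ev^k\exp\big(\tau(\xi)v-b^2v^2/2+u(\xi+zv)\big)\,dv .
$$
The map $(u,\tau,b)\mapsto A_E^k$ is analytic with values in $H^4$. To see this, expand
$$
A^k_E(\xi)=\sum_{m\ge0}\frac{\tau(\xi)^m}{m!}\int_Ev^{m+k}e^{-b^2v^2/2}e^{u(\xi+zv)}\,dv .
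$$
For $b$ in a complex neighbourhood of $b_0$, the $L^1$ norm and the total variation of $1_E(v)v^{m+k}e^{-b^2v^2/2}$ are at most $C^{m+1}\sqrt{m!}$. After enlarging $C$, its Fourier transform at $nz$ is at most $C^{m+1}\sqrt{m!}/(1+|n|)$ in modulus. Thus the $m$-th integral, as a linear operator applied to $e^u$, maps $H^3$ into $H^4$ with norm $O(C^{m}\sqrt{m!})$. The series converges uniformly for $(u,\tau)$ in bounded sets, which proves analyticity.

For each $\xi$, the equation $A^0_{E_+}=A^0_{E_-}$ determines $\tau(\xi)$, by monotonicity. At $u=0$ its solution is $\tau=0$, and there the derivative of $A^0_{E_+}-A^0_{E_-}$ with respect to $\tau$ is multiplication by a positive constant. By the implicit function theorem, $\tau\in H^4$ is an analytic function of $(u,b)$ near $(0,b_0)$. From now on $\tau$ is this solution, and $t(\xi)=b^2\xi/z+\tau(\xi)$.

Let $a(\xi)$ be the common probability of $v\in E_-$ and of $v\in E_+$. Let $p_\pm(\xi)$ be the density of $v$ at $\pm1$, and put $D_\pm(\xi)=\pm\mathrm{Cov}(v,1_{E_\pm}(v))>0$. The number $a(\xi)$ is the probability of $y\le\xi/z-1$, and also of $y\ge\xi/z+1$, under \eqref{perturbed} with $t=t(\xi)$. Differentiation gives $a'=p_-/z-t'D_-=-p_+/z+t'D_+$. Eliminating $t'$, we get
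\begin{equation}\label{aprime}
z(D_++D_-)\,a'=p_-D_+\big(1-e^{\mathcal E}\big),
\end{equation}
where
$$
\mathcal E(u,b)(\xi)=\log\frac{p_+D_-}{p_-D_+}=u(\xi+z)-u(\xi-z)+2\tau(\xi)+\log\frac{D_-(\xi)}{D_+(\xi)} .
$$
So $a$ is constant exactly when $\mathcal E(u,b)=0$.

We now check the assumptions of Proposition 2. Let $\mathcal X$ be the space of even functions in $H^3$ with mean zero. Let $\mathcal Y$ be the Hilbert space of the series $\sum_{n\ge1}c_n\sin n\xi$ with finite squared norm
$$
\sum_{n\ge1}n^6c_n^2+\sum_{n\ge1,\ nz\in\pi\Z}n^8c_n^2 .
$$
The operator $u\mapsto u(\cdot+z)-u(\cdot-z)$ sends $\cos n\xi$ to $-2\sin nz\,\sin n\xi$, so it is bounded from $\mathcal X$ to $\mathcal Y$. The $D_\pm$ are rational expressions in the $A^k_E$, so $2\tau+\log(D_-/D_+)$ is an analytic function of $(u,b)$ with values in $H^4$. It is odd when $u$ is even, since the symmetry $(\xi,\tau,v)\mapsto(-\xi,-\tau,-v)$ gives $\tau(-\xi)=-\tau(\xi)$ and $D_\pm(-\xi)=D_\mp(\xi)$. Therefore $\mathcal E$ is analytic from a neighbourhood of $(0,b_0)$ in $\mathcal X\times\R$ into $\mathcal Y$, and $\mathcal E(0,b)=0$.

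Denote by a dot the derivative at $u=0$ in the direction $\cos n\xi$, and let $\varphi=\Phi'$. At $u=0$ we have $v\sim N(0,b^{-2})$, $p_\pm=b\varphi(b)$ and $D_+=D_-$. As $1-2a$ is the probability of $|v|<1$,
$$
-2\dot a(\xi)=\mathrm{Cov}\big(1_{\{|v|<1\}},\ \dot\tau(\xi)v+\cos(n\xi+nzv)\big)
=\frac{2b\varphi(b)}{nz}\,\Lambda(nz,b)\cos n\xi .
$$
By \eqref{aprime}, $2z\dot a'=-b\varphi(b)\dot{\mathcal E}$. Hence
$$
\mathcal L_b(\cos n\xi)=-2\Lambda(nz,b)\sin n\xi .
$$
By \eqref{divisors} and the definition of the norm of $\mathcal Y$, the kernel of $\mathcal L_{b_0}$ is spanned by $\cos\xi$ and its range is exactly the hyperplane $c_1=0$. The function $-2\partial_b\Lambda(z,b_0)\sin\xi$ is not in this hyperplane. Proposition 2 gives solutions of $\mathcal E(u,b)=0$ arbitrarily close to $(0,b_0)$, with $u\ne0$. Such a $u$ has mean zero, so it is not constant.

For these solutions $a$ is a constant $\alpha$, and the family \eqref{perturbed} satisfies
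$$
q_\alpha(t(\xi))=\xi/z-1,\qquad q_{1-\alpha}(t(\xi))=\xi/z+1 .
$$
The function $t(\xi)$ takes every real value, since $\tau$ is continuous and bounded. Multiplying the variable $y$ by $b$, we obtain the family of the statement, with $g(y)=u(zy/b)$. Its interquantile range is $2b$, and its $\alpha$-quantile minus its natural parameter equals $-b-\tau(\xi)/b$. As $(u,b)\to(0,b_0)$, we have $\alpha\to\Phi(-b_0)$, $g\to0$ in $C^2$, and $\tau\to0$ uniformly. All the required inequalities therefore hold when $(u,b)$ is close enough to $(0,b_0)$. $\square$

\section{References}

\noindent\textsc{Bar-Lev, S.K., Hoessly, L.} (2026), Exact two-sided $p$-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability, arXiv:2608.28221.

\vspace{2mm}\noindent\textsc{Barnes, L.P., Dytso, A.} (2025), Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation, arXiv:2511.16864.

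\vspace{2mm}\noindent\textsc{Barnes, L.P., Dytso, A., Liu, J., Poor, H.V.} (2024), $L^1$ estimation: on the optimality of linear estimators, \textit{IEEE Trans. Inform. Theory} \textbf{70}, pp. 8026--8039.

\vspace{2mm}\noindent\textsc{Barnes, L.P., Dytso, A., Poor, H.V.} (2025), Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss, arXiv:2505.21102.

\vspace{2mm}\noindent\textsc{Crandall, M.G., Rabinowitz, P.H.} (1971), Bifurcation from simple eigenvalues, \textit{J. Funct. Anal.} \textbf{8}, pp. 321--340.

\vspace{2mm}\noindent\textsc{Deny, J.} (1960), Sur l'\'equation de convolution $\mu=\mu*\sigma$, \textit{S\'eminaire Brelot--Choquet--Deny} \textbf{4}, expos\'e 5.

\vspace{2mm}\noindent\textsc{Ferguson, T.S.} (1962), Location and scale parameters in exponential families of distributions, \textit{Ann. Math. Statist.} \textbf{33}, pp. 986--1001.

\vspace{2mm}\noindent\textsc{Hartman, P., Stampacchia, G.} (1966), On some non-linear elliptic differential-functional equations, \textit{Acta Math.} \textbf{115}, pp. 271--310.

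\vspace{2mm}\noindent\textsc{Kemp, A.W.} (1997), Characterizations of a discrete normal distribution, \textit{J. Statist. Plann. Inference} \textbf{63}, pp. 223--229.

\vspace{2mm}\noindent\textsc{Letac, G., Mattner, L., Piccioni, M.} (2018), The median of an exponential family and the normal law, \textit{Statist. Probab. Lett.} \textbf{133}, pp. 38--41.

\vspace{2mm}\noindent\textsc{Letac, G., Mora, M.} (1990), Natural real exponential families with cubic variance functions, \textit{Ann. Statist.} \textbf{18}, pp. 1--37.

\vspace{2mm}\noindent\textsc{Morris, C.N.} (1982), Natural exponential families with quadratic variance functions, \textit{Ann. Statist.} \textbf{10}, pp. 65--80.

\vspace{2mm}\noindent\textsc{Piccioni, M., Ko\l odziejek, B., Letac, G.} (2020), Location and scale behaviour of the quantiles of a natural exponential family, \textit{ESAIM Probab. Stat.} \textbf{24}, pp. 244--251; arXiv:1810.11917.

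\vspace{2mm}\noindent\textsc{Rabinowitz, P.H.} (1967), Periodic solutions of nonlinear hyperbolic partial differential equations, \textit{Comm. Pure Appl. Math.} \textbf{20}, pp. 145--205.

\end{document}
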